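# What orthogonalization discards in linear mixed-effects models

Claude

*Autonomous unpublished manuscript*

**Abstract** Projecting out the random-effects design protects inference on the fixed effects against arbitrary random effects. We ask whether the same protection can be had with more information. The dimensions are fixed, the design has a known nondegenerate law, and the errors are i.i.d. with a known positive density satisfying moment conditions. We show that the projection loses nothing if and only if the errors are normal. Otherwise one estimating equation, built on blocks of groups, is strictly more informative than the likelihood of the projected data, whatever the law of the random effects and however they depend on the covariates. It gives a SCAD selector with a smaller oracle covariance. For non-normal errors and $q$ random effects independent of the covariates, we also find a Stein phenomenon. A single equation that treats the groups one at a time can improve on the projection for every random-effects law if and only if $q+r\ge5$, where $r\le q$ is a rank determined by the design and the error law. For designs in general position with at least $q+2$ observations per group, the threshold is three random effects.

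**Keywords** Linear mixed-effects models · Orthogonality · Estimating equations · Stein phenomenon · Fixed effects selection

## 1 Introduction

Consider $n$ groups of $l$ observations from the model

$$y_i=x_i\beta+z_ib_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $x_i$ is $l\times p$, $z_i$ is $l\times q$ and $l>q$. The triples $(x_i,z_i,b_i)$ are i.i.d. The errors $\varepsilon_{ij}$ are independent of them and are i.i.d. with density $f$, mean zero and variance $\sigma^2$. Let the columns of $Q_i$ be an orthonormal basis of the orthogonal complement of the columns of $z_i$. Then

$$Q_i^\top y_i=Q_i^\top x_i\beta+Q_i^\top\varepsilon_i\tag{2}$$

contains no random effects. Building on Wu and Zhu (2010), Wu et al. (2017) selected the fixed effects by applying the SCAD penalty (Fan and Li 2001) to (2), and proved an oracle property without assuming normality.

For non-normal errors the discarded coordinates are uncorrelated with the retained ones, but need not be independent of them. Do they hold information on $\beta$ that can be used without giving up the protection against arbitrary $b_i$? Generalized least squares does not answer this, since it is biased when $b_i$ depends on $x_i$. Nor does replacing least squares by maximum likelihood in (2). We take that maximum likelihood estimator as the procedure to beat.

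Several lines of work are close. Chamberlain (1992) obtained efficiency bounds under conditional mean restrictions. Equations that are unbiased for all values of an incidental parameter were studied by Amari and Kumon (1988) and Bonhomme (2012). In models with a sufficient statistic for that parameter, Lindsay (1985) and van der Vaart (1988) gained efficiency by learning about its distribution. For translation models such as (1), Zhang (2026) showed that the score of (2) is the conditional expectation of the Neyman-orthogonalized scores of all orders. He noted that these scores, which depend on the unknown effects, can have larger variance under non-normal errors.

A second line concerns the best invariant estimator of some coordinates of a location vector. James and Stein (1961) conjectured that nuisance coordinates can make it inadmissible. Portnoy (1975) and Berger (1976a, b) established results of this kind, with inadmissibility proved in examples or under assumptions on a moment structure. We borrow the parabolic scaling found in Berger's work. Our problem differs in that the number of nuisance parameters grows with $n$. A correction must therefore be exactly unbiased, and any gain appears in the first-order asymptotic variance.

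Under conditions (C1)–(C3) of the Appendix, with $f$ and the law of the design known, we obtain the following results.

- Orthogonalization is lossless only for normal errors. For any other $f$, one equation on blocks of groups beats the information bound of (2) under every conditional law of $b_i$ given $(x_i,z_i)$. The gain carries over to variable selection.
- For non-normal errors and random effects of size $\tau$ independent of the design, the smallest possible loss has exact order $\tau^{-2}$ or $\tau^{-4}$. No other order occurs.
- In the same setting, a single group-by-group equation can improve on (2) for all random-effects laws exactly when $q+r\ge5$. This never happens for $q\le2$ and always happens for $q\ge5$.

Section 2 gives the construction and the main theorems. Section 3 computes $r$, Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

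## 2 Methodology development

### 2.1 Recovery of the discarded information

We drop the group index and put $d=l-q$, $\tilde x=Q^\top x$ and

$$u=Q^\top(y-x\beta),\qquad v=(z^\top z)^{-1}z^\top(y-x\beta).$$

At the true $\beta$ we have $u=Q^\top\varepsilon$ and $v=b+\eta$, where $\eta=(z^\top z)^{-1}z^\top\varepsilon$. Orthogonalization keeps $u$ and discards $v$.

Let $\psi=-f'/f$, applied to vectors coordinatewise. The score and the Fisher information of (2) are

$$\phi_0=\tilde x^\top s,\qquad s=E\{Q^\top\psi(\varepsilon)\mid z,u\},\qquad J_0=E\phi_0\phi_0^\top .$$

No regular estimator based on (2) has asymptotic covariance below $J_0^{-1}$. Since $E(su^\top\mid z)=I_d$, we have $J_0\succeq\sigma^{-2}\Sigma$, where $\Sigma=E\tilde x^\top\tilde x$.

Call a function $\phi(x,z,u,v)$ *effect-free* if, for each fixed $(x,z)$, the variable $\phi(x,z,u,b+\eta)$ has mean zero for every $b\in\mathbb R^q$ and a second moment that is locally bounded in $b$. The information of an $\mathbb R^p$-valued effect-free function is

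$$J(\phi)=A^\top B^{+}A,\qquad A=E\phi S^\top,\quad B=E\phi\phi^\top,\quad S=x^\top\psi(\varepsilon).$$

Here $B^+$ is the Moore–Penrose inverse, and we set $J(\phi)=0$ if $B$ is infinite. For nonsingular $A$, this is the inverse of the sandwich covariance of the equation $\sum_i\phi_i=0$. The same definitions apply to functions of a block of $k$ groups. In that case we divide $J$ by $k$, so that it is always information per group.

Effect-free functions that involve $v$ can be built by an exchange argument. Let $(u',\eta')$ be computed from the same $z$ and an independent copy $\varepsilon'$ of $\varepsilon$, and let $E'$ integrate over $\varepsilon'$ alone. For a bounded function $a$, and a function $g$ of at most quadratic growth, put

$$H_{a,g}(z,u,v)=E'\big[\{a(z,u)-a(z,u')\}\,g(v+\eta')\big].\tag{3}$$

Exchanging $\varepsilon$ and $\varepsilon'$ reverses the sign of the first factor and fixes $v+\eta'=b+\eta+\eta'$. Hence $H_{a,g}$ is effect-free.

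The choice of $g$ is governed by

$$m=E(\eta\mid z,u),\qquad r=\operatorname{rank}E(mm^\top),\qquad \theta=\begin{cases}1,&r\ge1,\\2,&r=0.\end{cases}\tag{4}$$

Thus $r$ counts the directions in which the Pitman estimator $v-m$ of $b$ improves on the least squares estimator $v$.

For a block of $k$ groups, let $V$ and $\zeta'$ collect the first coordinates of $v_1,\dots,v_k$ and of $\eta_1',\dots,\eta_k'$. Define

$$\phi=\sum_{i=1}^k\phi_{0,i}+h,\qquad h=\delta\,1_{\mathcal B}\sum_{i=1}^k\nu_i\,E'\big[\{a(z_i,u_i)-a(z_i,u_i')\}\,g_i(V+\zeta')\big],\tag{5}$$

where

$$g_i(t)=\frac{t_i}{R^4+|t|^2}\quad\text{if }\theta=1,\qquad g_i(t)=-\frac1{R^2+|t|^2}\quad\text{if }\theta=2.\tag{6}$$

The first choice is the James–Stein vector field. The function $a$, the vectors $\nu_i=\nu(x_i,z_i)$, the set $\mathcal B$ of block designs and the constants $k,R,\delta$ are specified in the Appendix. None of them depends on the law of the random effects.

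**Theorem 1** *Assume (C1)–(C3).*

*(a) If $f$ is normal, then $J(\phi)\preceq J_0$ for every effect-free function $\phi$ of any number of groups and every conditional law of $b$ given $(x,z)$.*

*(b) If $f$ is not normal, there is an effect-free function of the form (5) such that $J(\phi)-J_0$ is positive definite for every conditional law of $b$ given $(x,z)$.*

No moment of $b$ is needed here. To measure the loss, suppose now that $b$ has law $G$ and is independent of $(x,z)$. Put

$$\Lambda(G)=\sup_\phi\operatorname{tr}J(\phi)-\operatorname{tr}J_0,$$

where $\phi$ ranges over the effect-free functions of one group. Let $\mathcal G_\tau$ be the set of laws with $Eb=0$ and $E|b|^4\le\tau^4$.

**Theorem 2** *Assume (C1)–(C3), that $f$ is not normal, and that $b$ is independent of $(x,z)$. There are constants $0<c<C<\infty$ such that, for all $\tau\ge1$,*

$$c\,\tau^{-2\theta}\le\inf_{G\in\mathcal G_\tau}\Lambda(G)\le C\,\tau^{-2\theta}.$$

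### 2.2 The critical number of random effects

The function in Theorem 1 couples several groups, and the best function in Theorem 2 depends on $G$. The score $\phi_0$ does neither. The next theorem decides when a competitor subject to both restrictions can beat it.

**Theorem 3** *Assume (C1)–(C3), that $f$ is not normal, and that $b\sim G$ is independent of $(x,z)$.*

*(a) If $q+r\ge5$, there is an effect-free function $\phi$ of one group such that $J(\phi)-J_0$ is positive definite for every $G$.*

*(b) Let $q+r\le4$. If an effect-free function $\phi$ of one group satisfies $J(\phi)\succeq J_0$ for every finitely supported $G$ with mean zero, then $\phi$ is almost everywhere a constant nonsingular matrix times $\phi_0$.*

A block of $k$ groups is itself a group of model (1), with $(q,r)$ replaced by $(kq,kr)$. So, for random effects independent of the design, blocks of five groups always suffice.

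### 2.3 Selection of fixed effects

Let $\phi$ be as in Theorem 1(b) and write $J=J(\phi)$. Divide the sample into blocks of $k$ groups. Let $\bar\beta$ be the least squares estimate in (2), rounded to the lattice $n^{-1/2}\mathbb Z^p$. With "ave" denoting an average over blocks evaluated at $\bar\beta$, put

$$\hat A=kJ_0-\operatorname{ave}\frac{\partial h}{\partial\beta^\top},\qquad \hat B=\operatorname{ave}\phi\phi^\top,\qquad \tilde\beta=\bar\beta+\hat A^{-1}\operatorname{ave}\phi,\qquad \hat J=\hat A^\top\hat B^{-1}\hat A/k.$$

Following the quadratic approximation of Wang and Leng (2007), we minimize over $t$

$$\frac12(t-\tilde\beta)^\top\hat J(t-\tilde\beta)+\sum_{j=1}^pp_\lambda(|t_j|),\tag{7}$$

where $p_\lambda$ is the SCAD penalty. Write $\beta=(\beta_1^\top,\beta_2^\top)^\top$, where $\beta_1$ has no zero entry and $\beta_2=0$, and partition matrices accordingly.

**Theorem 4** *Assume (C1)–(C3), that $f$ is not normal, and that $\lambda\to0$ and $\sqrt n\lambda\to\infty$. For every conditional law of $b$ given $(x,z)$, with probability tending to one (7) has a local minimizer $\hat\beta$ with the following properties.*

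*(a) Sparsity: $\hat\beta_2=0$.*

*(b) Asymptotic normality: $\sqrt n(\hat\beta_1-\beta_1)\xrightarrow{L}\mathcal N(0,J_{11}^{-1})$, where*

$$J_{11}^{-1}\prec J_{0,11}^{-1}\preceq\sigma^2\Sigma_{11}^{-1}.$$

The last matrix is the oracle covariance of Wu et al. (2017). The middle one is the bound for regular estimators based on (2) that know both $f$ and the support of $\beta$.

## 3 Determination of the rank

In common designs $r$ does not depend on which non-normal law the errors follow.

**Theorem 5** *Assume (C1), (C2) and that $f$ is not normal.*

*(a) If, with positive probability, $z$ keeps rank $q$ after deletion of any two rows, then $r=q$.*

*(b) Let $z$ be nonrandom and $l=q+1$, so that $Q=(c_1,\dots,c_l)^\top$ is a vector. If $f$ is symmetric and has all moments, then $r+1$ is the number of distinct values among $|c_1|,\dots,|c_l|$.*

In case (a), the criterion of Theorem 3 reads $q\ge3$.

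## 4 Examples

*Example 1* Let the errors be logistic or Laplace, and let $x$ have independent standard normal entries. Table 1 follows from Theorems 2, 3 and 5.

**Table 1** Order of the smallest loss, and existence of a uniform group-by-group improvement

| Random-effects design | $q$ | $l$ | $r$ | Loss | Improvement |
|---|---|---|---|---|---|
| Intercept | 1 | 2 | 0 | $\tau^{-4}$ | no |
| Intercept | 1 | $\ge3$ | 1 | $\tau^{-2}$ | no |
| Straight line, distinct times | 2 | $\ge4$ | 2 | $\tau^{-2}$ | no |
| Quadratic, times $0,1,2,3$ | 3 | 4 | 1 | $\tau^{-2}$ | no |
| Quadratic, times $0,1,2,4$ | 3 | 4 | 3 | $\tau^{-2}$ | yes |
| Quadratic, distinct times | 3 | $\ge5$ | 3 | $\tau^{-2}$ | yes |
| All contrasts | 4 | 5 | 0 | $\tau^{-4}$ | no |
| All contrasts | 5 | 6 | 0 | $\tau^{-4}$ | yes |

In the two quadratic designs with $l=4$, $Q$ is proportional to $(1,-3,3,-1)^\top$ and to $(3,-8,6,-1)^\top$. Moving one observation time therefore changes the answer. In the last two rows $Q$ is proportional to $(1,\dots,1)^\top$. They show that the universal threshold of five cannot be lowered.

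*Example 2* The second simulation design of Wu et al. (2017) has $l=10$, $q=4$ and standard normal covariates. It satisfies (C2), (C3) and the hypothesis of Theorem 5(a). Thus $q+r=8$ for every non-normal density satisfying (C1). All errors simulated in that paper are normal, which is the one case in which nothing is lost.

## 5 Discussion

The density $f$ and the law of the design are treated as known, both for $\phi_0$ and for its competitors. This strengthens Theorems 1(a) and 3(b). It also means that the selector of Theorem 4, unlike that of Wu et al. (2017), is not distribution-free in the errors, and we have not proved an adaptive version. One ingredient for it is at hand: for two groups with the same $z$ and bounded $a$ and $g$, the function $\{a(u_1)-a(u_2)\}g(v_1+v_2)$ has mean zero under every error law.

The constants in (5) are chosen to make the gain strict, and we make no claim about its numerical size. Condition (C3) excludes a covariate that carries both a fixed and a random effect. Its fixed effect is not identified when $b$ is arbitrary.

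## 6 Appendix

The conditions are as follows.

**(C1)** The density $f$ is positive and absolutely continuous. For some $1<\kappa\le\infty$, with $1/\kappa+1/\kappa'=1$, we have $\psi(\varepsilon_{11})\in L^{2\kappa}$ and $\varepsilon_{11}\in L^{4\kappa'}$.

**(C2)** The matrix $z$ has rank $q$, and $E\{(1+\|x\|^2)(1+\|(z^\top z)^{-1}\|^2)\}<\infty$. With positive probability no row of $Q$ is zero.

**(C3)** For some $c_0>0$, $\operatorname{Cov}(\operatorname{vec}\tilde x\mid z)\succeq c_0I_{dp}$ almost surely.

If $\psi$ is bounded, the only moment of the errors required by (C1) is the fourth.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Write

$$\bar E=E(\cdot\mid z,u),\qquad \Delta=Q^\top\psi(\varepsilon)-s,\qquad L=\tilde x^\top\Delta .$$

Hölder's inequality gives

$$E\big[(1+|\Delta|^2)(1+|\eta|+|\eta'|+\bar E|\eta|)^4\mid x,z\big]\le C\{1+\|(z^\top z)^{-1}\|^2\}.\tag{8}$$

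After a fixed rotation of the columns of $z$, we may split $\eta=(\eta^{(1)},\eta^{(2)})\in\mathbb R^r\times\mathbb R^{q-r}$ so that $\bar E\eta^{(2)}=0$, while $\omega^\top\bar E\eta^{(1)}$ is not almost surely zero for any $\omega\ne0$. Other vectors are split likewise, with partial gradients $\nabla_1$ and $\nabla_2$. The first coordinate in (5) refers to this basis.

**Lemma 1** *Let $h$ be effect-free and square integrable, and put $F(\phi)=E(2\phi^\top S-|\phi|^2)$.*

*(a) $EhS^\top=Eh(\phi_0+L)^\top$, and*

$$J(\phi_0+h)\succeq J_0+E(hL^\top+Lh^\top-hh^\top).\tag{9}$$

*(b) $\operatorname{tr}J(h)=\max_\Theta F(\Theta h)$ over $p\times p$ matrices $\Theta$, and*

$$F(\phi_0+h)=\operatorname{tr}J_0+E(2h^\top L-|h|^2).\tag{10}$$

*(c) Let $b$ be independent of $(x,z)$. There is a $d\times p$ matrix $\xi(x,z)$ such that every square integrable effect-free $H(z,u,v)\in\mathbb R^d$ and every real $\delta$ satisfy*

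$$J(\phi_0+\delta\xi^\top H)\succeq J_0+E(2\delta H^\top\Delta-C\delta^2|H|^2)\,I_p.\tag{11}$$

*Parts (a) and (b) hold for blocks, with $\phi_0$, $S$ and $L$ summed over the block and $J$, $J_0$ multiplied by $k$.*

*Proof* In a family that is continuously differentiable in quadratic mean, a statistic with locally bounded second moment has a differentiable mean, and the derivative is its covariance with the score (Ibragimov and Has'minskii 1981, Lemma I.7.2). Applied to the parameter $b$, this gives $E\{h\,\psi(\varepsilon)^\top z\mid x,z,b\}=0$. Since

$$S=\phi_0+L+x^\top z(z^\top z)^{-1}z^\top\psi(\varepsilon),$$

the first identity follows.

The matrix $J(\phi)$ is the covariance of the linear projection of $S$ on $\phi$. This gives the variational formula in (b), and also $J(\phi)\succeq A+A^\top-B$. Expanding with $\phi=\phi_0+h$ and using $E\phi_0L^\top=0$ yields (9) and (10).

For (c), put $\Gamma=E\{\operatorname{vec}\tilde x(\operatorname{vec}\tilde x)^\top\mid z\}$ and $\operatorname{vec}\xi=\Gamma^{-1}\operatorname{vec}\tilde x$. Then $E\{\operatorname{vec}\xi(\operatorname{vec}\tilde x)^\top\mid z\}=I_{dp}$ and $E(\|\xi\|^2\mid z)\le dp/c_0$. Given $z$, the matrix $x$ is independent of $(H,\Delta)$. Hence $E(\xi^\top HL^\top)=E(H^\top\Delta)I_p$ and $E|\xi^\top H|^2\le CE|H|^2$. Now apply (9). □

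A *test pair* is $\alpha=(a,j)$, where $1\le j\le d$ and $a(z,u)=1_{\mathcal Z}(z)a_0(u)$ with $\mathcal Z$ measurable and $a_0\in C_c^\infty(\mathbb R^d)$. With $W=\eta+\eta'$, put

$$T_\alpha=\{a(z,u)-a(z,u')\}\Delta_j,\qquad \mu_\alpha=E(T_\alpha W^{(1)}),\qquad M_\alpha=E(T_\alpha W^{(2)}W^{(2)\top}).$$

If $E_b$ denotes expectation with the random effect held at $b$, then

$$E_b(H_{a,g}\Delta_j)=E\{T_\alpha\,g(b+W)\}.\tag{12}$$

**Lemma 2** *(a) $E(T_\alpha\mid z)=0$ and $E(T_\alpha W^{(2)}\mid z)=0$.*

*(b) For each nonzero $\omega\in\mathbb R^r$, some test pair has $\omega^\top\mu_\alpha\ne0$.*

*(c) If $f$ is not normal, then for each nonzero $\omega\in\mathbb R^{q-r}$ some test pair has $\omega^\top M_\alpha\omega\neq0$.*

*Proof* Fix $z$. Let $P$ be a polynomial of degree at most two, let $m_P=\bar EP(\eta)$, and let $f_u$ be the density of $u$. Integrate by parts along the columns of $Q$, along which $\eta$ is constant. This shows that $f_um_P$ has the integrable weak gradient $-f_u\bar E\{P(\eta)Q^\top\psi(\varepsilon)\}$. In particular $\nabla f_u=-f_us$.

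Since $f$ is positive and continuous, $f_u$ is locally bounded away from zero. The quotient rule on almost every coordinate line now gives the locally integrable weak gradient

$$\nabla_um_P=-\bar E\{\Delta P(\eta)\}.\tag{13}$$

Hence $\bar E\Delta=0$ and $\bar E(\Delta\eta^{(2)\top})=0$, which proves (a).

Let $P(\eta)$ be $\omega^\top\eta^{(1)}$ in case (b) and $(\omega^\top\eta^{(2)})^2$ in case (c). These two identities and (13) give

$$E\{T_\alpha P(W)\mid z\}=E\{T_\alpha P(\eta)\mid z\}=-\operatorname{Cov}\{a(z,u),\partial_jm_P\mid z\}.$$

Suppose that $E\{T_\alpha P(W)\}=0$ for all $\alpha$. Let $\mathcal Z$ be arbitrary and let $a_0$ range over a countable uniformly dense subset of $C_c^\infty$. It follows that, for almost every $z$, $\nabla m_P$ is constant, so that $m_P$ is affine in $u$.

In case (b), $m_P$ has mean zero and is uncorrelated with $u$ given $z$. It therefore vanishes, contrary to the definition of $\eta^{(1)}$.

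In case (c), $m_P$ is nonnegative on $\mathbb R^d$ and hence constant. We finish with the classical argument that linear regression and constant conditional variance force normality (see Kagan et al. 1973). Take such a $z$ for which no row of $Q$ vanishes. Write $\omega^\top\eta^{(2)}=w^\top\varepsilon$, where $w\ne0$, and choose $\gamma$ in the column space of $Q$ with no zero entry. Given $\gamma^\top\varepsilon$, the variable $w^\top\varepsilon$ has mean zero and variance $\sigma^2|w|^2$.

Let $K$ be the logarithm of the characteristic function of $f$ near zero. Multiplying the two conditional moments by $e^{it\gamma^\top\varepsilon}$ and taking expectations gives, for small $t$,

$$\sum_jw_jK'(\gamma_jt)=0,\qquad\sum_jw_j^2K''(\gamma_jt)=-\sigma^2|w|^2.$$

Therefore $\sum_j(w_j/\gamma_j)^2K(\gamma_jt)=-\sigma^2|w|^2t^2/2$. By the theorem of Zinger and Linnik, if a product of positive powers of characteristic functions equals a normal characteristic function near zero, then each of them is normal (Linnik and Ostrovskii 1977). So $f$ is normal, a contradiction. □

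On any space split into two blocks, either of which may be absent, define

$$t\circ b=(t^2b^{(1)},tb^{(2)}),\qquad\langle b\rangle=|b^{(1)}|^{1/2}+|b^{(2)}|,\qquad\rho(b)=R+\langle b\rangle,$$

where $R\ge4$. For a multi-index $\gamma$ put $[\gamma]=2|\gamma^{(1)}|+|\gamma^{(2)}|$. We shall use functions satisfying

$$|\partial^\gamma g|\le C\rho^{-2-[\gamma]},\qquad|\gamma|\le3,\tag{14}$$

with $C$ independent of $R$.

**Lemma 3** *Let $g$ satisfy (14). Let $T$ be a random variable and $W$ a random vector with $ET=0$, $E(TW^{(2)})=0$ and $E\{(1+|T|)(1+|W|^4)\}\le C$. Put*

$$\mathcal P=E(TW^{(1)})^\top\nabla_1+\tfrac12\operatorname{tr}\{E(TW^{(2)}W^{(2)\top})\nabla_2^2\}.$$

*Then, with $C'$ depending only on $C$ and the dimension,*

$$|E\{Tg(b+W)\}-\mathcal Pg(b)|\le C'R^{-1}\rho(b)^{-4},\qquad Eg(b+W)^2\le C'\rho(b)^{-4}.$$

*Proof* Write $\rho=\rho(b)$. The first difference equals $E(TY)$, where

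$$Y=g(b+W)-g(b)-W^\top\nabla g(b)-\tfrac12W^{(2)\top}\nabla_2^2g(b)W^{(2)}.$$

Suppose $|W|\le\rho/8$. Then $\langle W\rangle\le1+2|W|\le\rho/2$, so $\rho(b+tW)\ge\rho/2$ for $0\le t\le1$. Every derivative in the Taylor remainder $Y$ has $[\gamma]\ge3$. Hence $|Y|\le C\rho^{-5}(|W|^2+|W|^3)$ and $g(b+W)^2\le C\rho^{-4}$.

Suppose $|W|>\rho/8$. By (14), each term of $Y$, and also $g(b+W)^2$, is at most $CR^{-2}(|W|/\rho)^4$ in absolute value. Taking expectations over the two cases proves both bounds. □

**Proof of Theorem 1** If $f$ is normal, then $L=0$. Lemma 1(a) gives $A=E\phi\phi_0^\top$, with $\phi_0$ summed over the block, and the matrix Cauchy–Schwarz inequality proves (a).

For (b), let $W_1$ be the first coordinate of $\eta+\eta'$. By Lemma 2 there is a function $a$ for which the vector $e(z)\in\mathbb R^d$ with entries $E(T_{(a,j)}W_1^\theta\mid z)$ is nonzero with positive probability. Put $\nu=\tilde x^\top e(z)$. By (C3),

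$$E\{(t^\top\nu)^2\mid z\}\ge c_0|t|^2|e(z)|^2.$$

So we can choose $C_1$ such that $E(\nu\nu^\top1_{\mathcal A})\succ0$, where $\mathcal A=\{\|x\|+\|(z^\top z)^{-1}\|\le C_1\}$. By (8), $|\nu|\le C_2$ on $\mathcal A$ for some $C_2$. Let $\mathcal B$ be the event that all $k$ designs lie in $\mathcal A$ and

$$\sum_{i=1}^k\nu_i\nu_i^\top\succeq(4C_2^2+1)I_p.$$

By the law of large numbers, we can fix $k$ such that $\mathcal B$ has positive probability. The function $h$ in (5) is bounded. It is effect-free, as one sees by exchanging $\varepsilon_i$ and $\varepsilon_i'$ in its $i$th term.

Condition on a design in $\mathcal B$ and on $b_1,\dots,b_k$, and denote the conditional expectation by $E_*$. Let $t\in\mathbb R^k$ and $W\in\mathbb R^k$ collect the first coordinates of the $b_i$ and of the $\eta_i+\eta_i'$. The same exchange shows that the $i$th term of $h$ is uncorrelated with $L_j$ for $j\neq i$. Thus, with $L=\sum_iL_i$,

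$$E_*hL^\top=\delta\sum_i\nu_iE_*\{T_i^\top g_i(t+W)\},\qquad T_i=\{a(z_i,u_i)-a(z_i,u_i')\}L_i.$$

Place all $k$ coordinates in the first block if $\theta=1$, and in the second if $\theta=2$. The functions (6) then satisfy (14). By Lemma 2(a), (8) and the independence of the groups, Lemma 3 applies to each coordinate of $T_i$, uniformly on $\mathcal B$. It gives

$$E_*hL^\top=\delta\sum_i\nu_i\nu_i^\top\,\theta^{-1}\partial_i^\theta g_i(t)+O\{\delta R^{-1}\rho(t)^{-4}\},\qquad E_*|h|^2\le C\delta^2\rho(t)^{-4}.$$

Direct differentiation gives $\theta^{-1}\partial_i^\theta g_i=w(1-\lambda_i)$, where

$$(w,\lambda_i)=\Big(\frac1{R^4+|t|^2},\frac{2t_i^2}{R^4+|t|^2}\Big)\quad\text{or}\quad\Big(\frac1{(R^2+|t|^2)^2},\frac{4t_i^2}{R^2+|t|^2}\Big)$$

for $\theta=1$ or $2$. In both cases $w\ge c\rho^{-4}$, $\lambda_i\ge0$ and $\sum_i\lambda_i\le4$. On $\mathcal B$ we therefore have $\sum_i\nu_i\nu_i^\top w(1-\lambda_i)\succeq wI_p$.

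Take $R$ large and then $\delta>0$ small. For every $t$,

$$E_*(hL^\top+Lh^\top-hh^\top)\succeq c\,\delta\rho(t)^{-4}I_p\quad\text{on }\mathcal B.$$

The left side vanishes off $\mathcal B$. Integrating and applying (9) proves (b). □

The next lemma bounds the gain under a diffuse law of the random effects.

**Lemma 4** *Let $\chi\in C_c^2(\mathbb R^q)$ with $0\le\chi\le1$, and put*

$$\mathcal D(\chi)=\int\big(|\nabla_1\chi|^2+\|\nabla^2\chi\|^2+|\nabla\chi|^4\big)\,db.$$

*Every $h(x,z,u,v)$ for which the right side below is finite satisfies*

$$\Big|\int\chi^4E_b(h^\top L)\,db\Big|^2\le C\,\mathcal D(\chi)\int\chi^4E_b|h|^2\,db.$$

*Proof* Put $X=\chi(v-\eta)$ and $\bar X=\bar EX$. After the substitution $v=b+\eta$, the two integrals become $\int E\{h^\top\tilde x^\top\bar E(X^4\Delta)\}\,dv$ and $\int E\{|h|^2\bar EX^4\}\,dv$. By the Cauchy–Schwarz inequality, it suffices to prove

$$\int E\Big\{\|x\|^2\frac{|\bar E(X^4\Delta)|^2}{\bar EX^4}\Big\}\,dv\le C\mathcal D(\chi).\tag{15}$$

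We use the identity

$$X^4=\bar X^4+4\bar X^3(X-\bar X)+(X-\bar X)^2(X^2+2X\bar X+3\bar X^2).$$

Since $\bar E\Delta=0$, $\bar X^6\le\bar EX^4$ and $\bar E(X^2+2X\bar X+3\bar X^2)^2\le36\bar EX^4$, it gives

$$\frac{|\bar E(X^4\Delta)|^2}{\bar EX^4}\le32|\bar E(X\Delta)|^2+72\bar E\{|\Delta|^2(X-\bar X)^4\}.$$

By (13), $X$ may be replaced in $\bar E(X\Delta)$ by $X-\chi(v)+\eta^{(2)\top}\nabla_2\chi(v)$. The $L^2(dv)$ norm of this function is at most $|\eta|\,\|\nabla_1\chi\|_2+|\eta|^2\|\nabla^2\chi\|_2$. The $L^4(dv)$ norm of $X-\bar X$ is at most $(|\eta|+\bar E|\eta|)\|\nabla\chi\|_4$. Now (8) and (C2) yield (15). □

**Proof of Theorem 2** By Lemma 2, choose $\alpha=(a,j)$ with $c_1=E(T_\alpha W_1^\theta)\ne0$. Let $g(v)$ be the $\theta$th power of the first coordinate of $v$. Put $H=H_{a,g}\,e_j$, where $e_j$ is the $j$th unit vector. By (12) and Lemma 2(a), $E_b(H^\top\Delta)=c_1$ for all $b$. Also $E|H|^2\le C\tau^{2\theta}$ for $G\in\mathcal G_\tau$. Optimizing over $\delta$ in (11) gives the lower bound.

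For the upper bound, let $\chi(b)=\chi_0(b/\tau)$, where $\chi_0$ is smooth, even, nonzero, $[0,1]$-valued and supported in the unit ball. The law $G$ with density $\chi^4/\int\chi^4$ belongs to $\mathcal G_\tau$. By Lemma 4, every square integrable $h$ satisfies

$$E(2h^\top L-|h|^2)\le C\mathcal D(\chi)\Big/\int\chi^4\le C(1_{\{r\ge1\}}\tau^{-2}+\tau^{-4}).$$

Lemma 1(b) completes the proof. □

**Proof of Theorem 3** Put $N=q+r$, so that the dilation $b\mapsto t\circ b$ has Jacobian $t^N$.

*Part (a).* The operator $\mathcal P_\alpha=\mu_\alpha^\top\nabla_1+\frac12\operatorname{tr}(M_\alpha\nabla_2^2)$ has symbol

$$\pi_\alpha(\omega)=i\mu_\alpha^\top\omega^{(1)}-\tfrac12\omega^{(2)\top}M_\alpha\omega^{(2)},$$

and $\pi_\alpha(t\circ\omega)=t^2\pi_\alpha(\omega)$. By Lemma 2 and the compactness of $\{\langle\omega\rangle=1\}$, there are finitely many test pairs such that $\Pi=\sum_\alpha|\pi_\alpha|^2$ is positive away from the origin.

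Let $\Phi(b)=e^{-|b|^2}$, and let $U_\alpha$ be the inverse Fourier transform of $\bar\pi_\alpha\hat\Phi/\Pi$. The multiplier $\bar\pi_\alpha/\Pi$ is smooth away from the origin and homogeneous of degree $-2$, so it is locally integrable. The $U_\alpha$ are real, and $\sum_\alpha\mathcal P_\alpha U_\alpha=\Phi$. We claim that

$$|\partial^\gamma U_\alpha(b)|\le C_\gamma(1+\langle b\rangle)^{2-N-[\gamma]}.\tag{16}$$

Choose $\varsigma\in C_c^\infty(\mathbb R^q\setminus\{0\})$ with $\sum_{j\in\mathbb Z}\varsigma(2^j\circ\omega)=1$ for $\omega\ne0$, and split the Fourier integral accordingly. The terms with $j<0$ together give a Schwartz function. In the term with $j\ge0$, substitute $\omega=2^{-j}\circ\omega'$. Its contribution to $\partial^\gamma U_\alpha(b)$ is $2^{-j(N-2+[\gamma])}$ times the inverse transform, evaluated at $2^{-j}\circ b$, of

$$(i\omega')^\gamma\,\varsigma(\omega')\,(\bar\pi_\alpha/\Pi)(\omega')\,\hat\Phi(2^{-j}\circ\omega').$$

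These functions have a common compact support and derivatives bounded uniformly in $j$. For every $M$, the contribution is therefore at most $C_M2^{-j(N-2+[\gamma])}(1+2^{-j}\langle b\rangle)^{-M}$. Summing over $j\ge0$ proves (16).

Now define

$$g_\alpha(b)=\sum_{t\in\{R,2R,4R,\dots\}}t^{-2}U_\alpha(t^{-1}\circ b).$$

By (16), the derivative $\partial^\gamma$ of the term with index $t$ is at most $Ct^{N-4}(t+\langle b\rangle)^{2-N-[\gamma]}$. Because $N>4$, the terms with $t\le\rho(b)$ sum to at most $C\rho^{-2-[\gamma]}$. Each remaining term is at most $Ct^{-2-[\gamma]}$, so their sum obeys the same bound. Thus $g_\alpha$ satisfies (14). Keeping only the term with $\rho\le t<2\rho$ in a sum of positive terms, we also get

$$\sum_\alpha\mathcal P_\alpha g_\alpha(b)=\sum_tt^{-4}\Phi(t^{-1}\circ b)\ge c\rho(b)^{-4}.$$

Put $H=\sum_{\alpha=(a,j)}H_{a,g_\alpha}e_j$. By (8), (12) and Lemmas 2(a) and 3, for every $b$,

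$$E_b(H^\top\Delta)\ge(c-C/R)\rho(b)^{-4},\qquad E_b|H|^2\le C\rho(b)^{-4}.$$

Take $R$ large and then $\delta>0$ small. For $\phi=\phi_0+\delta\xi^\top H$, inequality (11) gives

$$J(\phi)\succeq J_0+c\,\delta\Big(\int\rho^{-4}\,dG\Big)I_p\succ J_0\qquad\text{for every }G.$$

*Part (b).* Let $\mathcal G$ be the convex set of finitely supported laws with mean zero. For $G\in\mathcal G$, the hypothesis makes $B$ finite and nonsingular. The map $\Theta\mapsto F_G(\Theta\phi)$ is then concave, has compact upper level sets, and has maximum at least $\operatorname{tr}J_0$. It is also affine in $G$.

Apply the minimax theorem on the convex hull of any finite subset of $\mathcal G$. It shows that the compact sets $\{\Theta:F_G(\Theta\phi)\ge\operatorname{tr}J_0\}$ have the finite intersection property. Choose $\Theta$ in all of them, and put

$$h=\Theta\phi-\phi_0,\qquad\mathcal R(b)=E_b(2h^\top L-|h|^2).$$

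Then $\mathcal R\le E|L|^2$, and $\int\mathcal R\,dG\ge0$ for all $G\in\mathcal G$ by (10). Place mass $1-t$ at $b$ and mass $t$ at $-(1-t)b/t$, and let $t\to0$. This gives $\mathcal R(b)\ge0$ for every $b$. Hence $E_b|h|^2\le2E_b(h^\top L)$, and so $E_b|h|^2\le4E|L|^2$. Lemma 4 now yields

$$\int\chi^4E_b|h|^2\,db\le C\mathcal D(\chi).\tag{17}$$

We conclude by the method of Blyth (1951), with a logarithmic cutoff. Put $\Omega=1+|b^{(1)}|^2+|b^{(2)}|^4$ and $\chi_M=\chi_0(\log\Omega/\log M)$. Here $\chi_0$ is smooth and $[0,1]$-valued, equals one on $(-\infty,1/2]$ and vanishes on $[1,\infty)$. We have

$$|\nabla_1\log\Omega|+\|\nabla^2\log\Omega\|\le C\Omega^{-1/2},\qquad|\nabla\log\Omega|\le C\Omega^{-1/4}.$$

Since $N\le4$, the set $\{\Omega\le t\}$ has volume at most $Ct^{N/4}\le Ct$ for $t\ge1$. Consequently

$$\mathcal D(\chi_M)\le\frac C{(\log M)^2}\int_{\Omega\le M}\Omega^{-1}\,db\le\frac C{\log M}\longrightarrow0\qquad(M\to\infty).$$

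By (17) and Fatou's lemma, $E_b|h|^2=0$ for almost every $b$. Thus $\Theta\phi=\phi_0$ almost everywhere, and $\Theta$ is nonsingular because $J_0$ is. □

**Proof of Theorem 4** Let $\beta_n=\beta+O(n^{-1/2})$ be nonrandom. By (C1)–(C3), model (2) is a regular parametric model. Its score therefore satisfies

$$n^{-1/2}\sum_i\{\phi_{0,i}(\beta_n)-\phi_{0,i}(\beta)\}=-J_0\sqrt n(\beta_n-\beta)+o_p(1)$$

(Bickel et al. 1993, Proposition 2.1.2). The design is bounded on $\mathcal B$, so $h$ has bounded first and second derivatives in $\beta$. Integration by parts gives $-E\,\partial h/\partial\beta^\top=EhS^\top$. It follows that

$$\operatorname{ave}\phi(\beta_n)=\operatorname{ave}\phi(\beta)-A(\beta_n-\beta)+o_p(n^{-1/2}),\qquad\hat A(\beta_n)\xrightarrow{P}A.$$

Under the parameter $\beta_n$, the law of large numbers gives $\hat B(\beta_n)\to B$ in probability. The same holds under $\beta$ by contiguity, since $f$ has finite Fisher information.

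The estimate $\bar\beta$ is root-$n$ consistent and lattice-valued. With probability arbitrarily near one, it lies in a nonrandom set of bounded cardinality within $O(n^{-1/2})$ of $\beta$. The preceding statements therefore hold at $\bar\beta$. As $J\succ0$, both $A$ and $B$ are nonsingular. Hence $\sqrt n(\tilde\beta-\beta)\xrightarrow{L}\mathcal N(0,J^{-1})$ and $\hat J\xrightarrow{P}J$.

Set $\hat\beta_1=\tilde\beta_1+\hat J_{11}^{-1}\hat J_{12}\tilde\beta_2$ and $\hat\beta_2=0$. At this point, the gradient of the quadratic term of (7) is zero in the first block and is $O_p(n^{-1/2})=o_p(\lambda)$ in the second. The SCAD penalty equals $\lambda|t|$ near zero. With probability tending to one, it is constant near each coordinate of $\hat\beta_1$. So $\hat\beta$ is a local minimizer with probability tending to one. Finally,

$$\hat\beta_1-\beta_1=\hat J_{11}^{-1}(\hat J_{11},\hat J_{12})(\tilde\beta-\beta)$$

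has the stated limit law. The comparison of covariances follows from $J\succ J_0\succeq\sigma^{-2}\Sigma$. □

**Proof of Theorem 5** Let $c_j^\top$ be the $j$th row of $Q$, and let $K$ be as in the proof of Lemma 2. If $w$ is in the column space of $z$ and $E(w^\top\varepsilon\mid z,u)=0$, then

$$\sum_jw_jK'(c_j^\top t)=0\qquad\text{for small }t\in\mathbb R^d.\tag{18}$$

(a) The rank condition says that the $c_j$ are pairwise linearly independent. If $r<q$, then (18) holds for some such $z$ and some $w$ with an entry $w_j\neq0$. We use the differencing argument of Kagan et al. (1973). For each $i\ne j$, choose $t_i$ with $c_i^\top t_i=0$ and $c_j^\top t_i=1$, and take a difference of (18) with a small step $\delta t_i$. After these $l-1$ operations only the $j$th term remains. So the differences of $K'$ of order $l-1$ vanish near zero, and $K$ is a polynomial there. By Marcinkiewicz's theorem, a characteristic function of this form is normal (see Kagan et al. 1973), which is a contradiction.

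(b) Suppose that $|c_j|$ takes $M$ distinct values. They are positive by (C2). For each such value $\gamma$, put

$$w_{[\gamma]}=\sum_{|c_j|=\gamma}w_j\operatorname{sgn}(c_j).$$

By symmetry and exchangeability, $E\{\operatorname{sgn}(c_j)\varepsilon_j\mid u\}$ depends on $j$ only through $|c_j|$. So if all $w_{[\gamma]}$ vanish, then $w^\top Q=0$ and $E(w^\top\varepsilon\mid u)=0$.

Conversely, differentiating (18) gives $K^{(2j)}(0)\sum_\gamma w_{[\gamma]}\gamma^{2j-1}=0$ for all $j\ge1$. Infinitely many even cumulants are nonzero. Otherwise the moment series would sum to the exponential of a polynomial, and Marcinkiewicz's theorem would make $f$ normal. Along these values of $j$, the largest $\gamma$ with $w_{[\gamma]}\ne0$ would dominate the sum. Hence all $w_{[\gamma]}$ vanish.

The null space of $E(mm^\top)$ thus has dimension $l-M$, and $r=q-(l-M)=M-1$. □
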